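# A Sharp Threshold for Verifying Local Optimality by Semidefinite Relaxations in Random Mathematical Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of confirming that a degenerate feasible point locally minimizes a convex function under linear complementarity constraints. The point is planted, the constraint matrix is Gaussian, and the rank deficiency of the active constraints is proportional to the dimension $N$ of the descent subproblem. The entries of the reduced gradient are assumed to have a limiting distribution with finite variance and some negative mass. We find an explicit threshold for the deficiency. Above it, with high probability, one linear program confirms optimality. Below it, any semidefinite relaxation of order at most $\exp(cN^{2/5})$, chosen independently of the reduced constraint matrix, reports steep descent with high probability, with residual at most $\exp(-cN^{2/5})$. If the number of biactive pairs is proportional to $N$, this includes an interval of deficiencies in which the point is a strict local minimizer. The main tool is a general theorem which, for independent random constraints, turns bounds on low-degree correlations into lower bounds on the size of semidefinite relaxations.

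**Key words:** Linear complementarity constraints, Degeneracy, Strong stationarity, Semidefinite relaxation, Phase transition

## 1. Introduction

A descent method for a mathematical program with linear complementarity constraints (MPLCC) must eventually decide whether a feasible descent direction exists. At a point with $m$ biactive pairs the feasible set has $2^m$ pieces, and this decision is NP-hard [21]. If the active constraints are linearly independent, it reduces to strong stationarity, which one linear program can test [17, 20]. Otherwise strong stationarity is only sufficient. Recent methods then solve a smaller complementarity program [19, 22] or sample the pieces [12]. Conic reformulations [3] suggest semidefinite relaxations as another route.

Zhang and Liu [23] made the decision by searching adjacent extreme points, with no constraint qualification. On random problems built around a planted feasible point, this search took 10–20% of their running time and was hardly affected by the degree of degeneracy. Their experiments raise a question. On typical degenerate instances, is there a tractable test that confirms local optimality where strong stationarity does not?

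We answer this question for semidefinite relaxations, in a Gaussian version of their model with proportional rank deficiency. Under Assumption 2.1 below, strong stationarity has an explicit threshold. No relaxation of order $\exp(cN^{2/5})$ improves this threshold, even when it is solved to tolerance $\exp(-cN^{2/5})$. The relaxation may be arbitrary, provided that it is chosen before the reduced constraint matrix is seen. With proportionally many biactive pairs, local optimality itself persists strictly below the threshold.

The closest lower bounds known to us concern other problems. Lee, Raghavendra and Steurer [15] proved the first superpolynomial bounds for general semidefinite relaxations of explicit problems. They obtained order $\exp(\Omega(n^{2/13}))$ for the cut polytope, and quasi-polynomial order for approximating constraint satisfaction problems, both in the worst case. For linear relaxations there are subexponential bounds [14] and bounds on random instances [8]. For Boolean vectors in a random subspace, Bandeira, Kunisky and Wein [4] gave evidence of hardness from low-degree polynomials. Ghosh et al. [9] proved a lower bound for the sum-of-squares hierarchy at degree $n^{\varepsilon}$. Their bound needs no tolerance, but it concerns that hierarchy only.

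We use the pseudo-calibration of Barak et al. [5], truncated by the number of constraints as in [6]. Its positivity is usually proved by a long analysis of each problem, although it has been conjectured that low-degree bounds alone imply sum-of-squares lower bounds [11]. Theorem 4.1 is an approximate statement of this kind, for independent constraints and all semidefinite relaxations. Its proof alternates between discarding a few constraints and subtracting a square.

Section 2 describes the model, and Section 3 states the threshold and gives an example. Section 4 proves the general positivity theorem. Section 5 constructs planted descent directions, and Section 6 completes the main proof. Section 7 gives a second application and Section 8 concludes. One probabilistic lemma is proved in the Appendix.

## 2. Preliminaries

Consider the problem

$$\min F(\xi)\quad\text{s.t.}\quad A\xi=b,\quad \xi=(x,y,z)\geqslant0,\quad y^Tz=0,$$

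where $F$ is convex and differentiable. Following [23], we choose a nonnegative complementary point $\xi^0$ and put $b=A\xi^0$. No distribution is specified there. We give $A$ independent standard Gaussian entries, independent of $F$ and $\xi^0$. When $A$ has at least as many rows as $z$ has entries, row operations put the constraints in the form used in [23].

Let $A_+$ consist of the columns in the support of $\xi^0$, and suppose that it has $k>0$ more rows than columns. Then $k$ is the rank deficiency of the active constraints. A variable whose partner is positive stays zero near $\xi^0$. The other zero variables are $\ell$ components of $x$ and $m$ biactive pairs. Put $N=\ell+2m$, let $A_0$ consist of their columns, and define

$$\mathcal K=\{d\in R^N\mid d\geqslant0,\ d_id_j=0\text{ for every pair }\{i,j\}\}.$$

Let the columns of $V$ be an orthonormal basis of $\ker A_+^T$. Eliminating the positive variables gives the reduced matrix and reduced gradient

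$$B=V^TA_0,\qquad g=\nabla_0F(\xi^0)-A_0^TA_+(A_+^TA_+)^{-1}\nabla_+F(\xi^0).$$

Since $V^TA_+=0$, the matrix $B\in R^{k\times N}$ is standard Gaussian and independent of $g$. We therefore regard $g$ as fixed, and we may rescale it.

The point $\xi^0$ is a local minimizer exactly when $g^Td\geqslant0$ on $\mathcal K\cap\ker B$. It is *strongly stationary* when $g-B^T\lambda\geqslant0$ for some $\lambda$. A *piece* of $\mathcal K$ is obtained by setting one coordinate of each pair to zero. A multiplier $\lambda$ is *valid* for a piece if $g-B^T\lambda$ is nonnegative on the remaining coordinates.

ASSUMPTION 2.1. As $N\to\infty$, $k/N\to\alpha>0$. The empirical distribution of the entries of $g$ converges, together with its second moment, to the law of a variable $G$ with $EG^2<\infty$ and $\Pr(G<0)>0$.

With $\zeta$ standard normal and independent of $G$, put

$$\Psi(t)=E(\zeta-tG)_+^2,\qquad \delta=\min_{t\geqslant0}\Psi(t)\in(0,\tfrac12].$$

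The function $\Psi$ is continuously differentiable and strictly convex, and tends to infinity as $t\to\infty$. We denote its minimizer on $[0,\infty)$ by $t_*$.

A *spectrahedron of order $R$* is the intersection of an affine space with the cone of positive semidefinite $R\times R$ matrices.

DEFINITION 2.1. A *relaxation of order $R$* is an affine image $\mathcal S$ of such a spectrahedron which contains $(d,dd^T)$ for every unit vector $d\in\mathcal K$, and whose points $(u,Y)$ satisfy

$$u\geqslant0,\qquad Y\succeq uu^T,\qquad \operatorname{tr}Y=1.\tag{2.1}$$

It may depend on $g$, but not on $B$. An *$(\eta,\varepsilon)$-descent point* is a point $(u,Y)\in\mathcal S$ with

$$g^Tu\leqslant-\eta\sqrt N,\qquad\langle B^TB,Y\rangle\leqslant\varepsilon.$$

Imposing (2.1) adds at most $2N+1$ to the order, and (2.1) alone defines the *basic relaxation*. Since $\|g\|=O(\sqrt N)$, a descent point has a constant fraction of the steepest possible slope. A relaxation containing one cannot confirm optimality at tolerance $\varepsilon$.

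We write "whp" for "with probability tending to one". The letters $c,C$ denote positive constants independent of $N$. We use standard Gaussian concentration and singular value estimates, and the following three results, in which $\zeta$ is a standard Gaussian vector.

LEMMA 2.1.

(i) [10] *For a closed subset $\mathcal T$ of the unit sphere, whp*
$$\min_{d\in\mathcal T}\|Bd\|\geqslant\sqrt k-E\max_{d\in\mathcal T}\zeta^Td-o(\sqrt N).$$

(ii) [1] *Let $\mathcal C$ be a closed convex cone and put $s=E\max\{(\zeta^Td)_+^2\mid d\in\mathcal C,\ \|d\|\leqslant1\}$. If $s>k$, then $\Pr(\mathcal C\cap\ker B=\{0\})\leqslant4e^{-(s-k)^2/(8N)}$.*

(iii) [13] *If $k\leqslant N/2$, then whp $\|\nu\|_1\geqslant c\sqrt N\|\nu\|$ for every $\nu$ in the row space of $B$.*

## 3. The Threshold

The first theorem is a direct consequence of Gordon's inequality, Lemma 2.1(i).

THEOREM 3.1. *Let Assumption 2.1 hold.*

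(a) *If $\alpha>\delta$, then whp $\xi^0$ is strongly stationary. For each $\eta>0$ there is $c>0$ such that whp the basic relaxation has no $(\eta,cN)$-descent point.*

(b) *If $\liminf m/N>0$, there is $\delta_0<\delta$ with the following property. For every $\alpha>\delta_0$, whp $\|Bd\|^2\geqslant cN$ for all unit $d\in\mathcal K$ with $g^Td\leqslant0$. In particular, $\xi^0$ is a strict local minimizer.*

*Proof.* Put $s_i=(\zeta_i-t_*g_i)_+$, so that $E\|s\|^2=\delta N+o(N)$. For a unit vector $d\geqslant0$ with $g^Td\leqslant0$ we have $\zeta^Td\leqslant s^Td\leqslant\|s\|$. If $\alpha>\delta$, Lemma 2.1(i) gives $\|Bd\|^2\geqslant cN$ for all such $d$. Part (a) follows from Farkas' lemma and from $\langle B^TB,Y\rangle\geqslant\|Bu\|^2$.

If also $d\in\mathcal K$, then $(s^Td)^2\leqslant\|s\|^2-\sum_{\text{pairs}}\min(s_i,s_j)^2$. At least half of the pairs have $|g_i|,|g_j|\leqslant C$. Thus the expectation of the sum is at least $cN$, and (b) follows in the same way. □

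Our main result concerns the other side of $\delta$.

THEOREM 3.2. *Let Assumption 2.1 hold with $\alpha<\delta$. There are $c,\eta>0$, depending only on $\alpha$ and the law of $G$, with the following properties.*

(a) *For every sequence of relaxations of order at most $\exp(cN^{2/5})$, whp the relaxation contains an $(\eta,\exp(-cN^{2/5}))$-descent point.*

(b) *Whp no multiplier is valid for more than a fraction $2^{-cN}$ of the pieces.*

Part (a) covers linear and doubly nonnegative relaxations of this size. It also covers the moment hierarchy for the unit vectors of $\mathcal K$ up to degree $c'N^{2/5}/\log N$, since degree $t$ has order $N^{O(t)}$. Part (b) is easier and involves no tolerance. It shows that a proof of optimality by multipliers needs exponentially many of them, however the branching depends on $B$.

EXAMPLE 3.1. Let $F$ be linear with a standard Gaussian cost vector, and let $\ell=0$. After rescaling, $g$ is standard Gaussian, so $t_*=0$ and $\delta=1/2$. Each pair contributes

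$$E\max(\zeta_1,\zeta_2,0)^2=\frac34+\frac1{2\pi}<0.91$$

to the bound in the proof of Theorem 3.1(b). If $k/m$ tends to a limit above 1, then whp one linear program confirms optimality. If the limit lies in $[0.91,1)$, then whp $\xi^0$ is still a strict local minimizer, but both lower bounds of Theorem 3.2 apply.

These results do not conflict with the degeneracy experiment in [23]. It has 70 equations, and at least 90 positive variables if the planted $x$ is positive. In that case generic data have no rank deficiency.

## 4. A Positivity Theorem

This section does not use the Gaussian model. Let $(\Omega,\mu)$ be a probability space of constraints, and $(\Sigma,\pi)$ a probability space of candidate solutions. For each $d\in\Sigma$ let $\mu_d$ be a probability measure on $\Omega$, depending measurably on $d$. Fix an integer $D\geqslant1$. For bounded measurable $f$ on $\Omega^k\times\Sigma$ define

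$$\Lambda(f)=E_{d\sim\pi}\sum_{T\subseteq\{1,\dots,k\},\,|T|\leqslant D}\int f(a,d)\prod_{j\in T}(\mu_d-\mu)(da_j)\prod_{j\notin T}\mu(da_j).\tag{4.1}$$

Equivalently, take the expectation of $f$ when the $a_j$ are independent with law $\mu+s(\mu_d-\mu)$, delete the powers of $s$ above $D$, and set $s=1$.

A function has *degree at most $t$* if it is a finite sum of bounded functions, each involving at most $t$ of the $a_j$. For degree at most $D$ nothing is deleted. Hence

$$\Lambda(f)\geqslant0\quad\text{if }f\geqslant0\text{ has degree at most }D.\tag{4.2}$$

ASSUMPTION 4.1. There are $C_0$, $\theta\in[\frac12,1)$ and $\kappa\geqslant k/\theta$ such that

$$\Big|E_{d\sim\pi}\,w(d)\int f\,d(\mu_d-\mu)^{\otimes t}\Big|\leqslant C_0\Big(\frac{t!}{\kappa^t}\Big)^{1/2}\|f\|_{L^2(\mu^t)}$$

for all $t\leqslant D$, all bounded measurable $f$ on $\Omega^t$, and all measurable $w$ with $|w|\leqslant1$.

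In this section $c,C$ depend only on $C_0$ and $\theta$. Let $f(a)=\sum_Tf_T$ be the orthogonal Hoeffding decomposition, in which $f_T$ depends on the coordinates in $T$ and has mean zero in each of them. The term $T$ of (4.1) involves only $f_T$. By the Cauchy–Schwarz inequality, Assumption 4.1 gives

$$|\Lambda(fw)|\leqslant C_0\Big(\sum_t(k/\kappa)^t\Big)^{1/2}\|f\|_2\leqslant C\|f\|_2.\tag{4.3}$$

So there is $M_w\in L^2(\mu^k)$ with $\Lambda(fw)=E[fM_w]$.

On any finite product of probability spaces, put $\mathcal N_zf=\sum_Tz^{|T|}f_T$. The next lemma combines a case of the sector estimate of [16] with an argument of Mendel and Naor [18].

LEMMA 4.1. *Let $f$ be bounded and real with $\|f\|_4\leqslant1$, and let $0<\tau\leqslant6$. The $L^4$ distance from $\mathcal N_{e^{-\tau}}f$ to the functions of degree at most $t$ is at most $\exp(-t(\tau/6)^{3/2})$.*

*Proof.* We first show that $\mathcal N_{e^{-z}}$ is a contraction on complex $L^4$ when $|\arg z|\leqslant\pi/3$. By Fubini's theorem, one coordinate suffices. For complex $s_1,s_2$ with moduli $r_1,r_2$, the number $X=(s_1-s_2)(|s_1|^2\bar s_1-|s_2|^2\bar s_2)$ satisfies

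$$\operatorname{Re}X-\sqrt3\,|\operatorname{Im}X|\geqslant r_1^4+r_2^4-2r_1r_2\sqrt{r_1^4+r_2^4-r_1^2r_2^2}\geqslant0.$$

The first step maximizes over the angle between $s_1$ and $s_2$, and the second is the arithmetic-geometric mean inequality. Averaging over two independent values of a function $h$ shows that $E[(h-Eh)|h|^2\bar h]$ has argument in $[-\pi/6,\pi/6]$. For $h_s=\mathcal N_{e^{-sz}}h$ it follows that

$$\frac{d}{ds}\|h_s\|_4^4=-4\operatorname{Re}\big(zE[(h_s-Eh_s)|h_s|^2\bar h_s]\big)\leqslant0.$$

Now let $\|h\|_{4/3}\leqslant1$, with $h$ annihilating all functions of degree at most $t$. The polynomial $\Xi(z)=E[h\,\mathcal N_zf]$ is divisible by $z^t$, and $|\Xi(e^{-z})|\leqslant1$ for $|\arg z|\leqslant\pi/3$. These values $e^{-z}$ cover the punctured disk of radius $e^{-2}$. By Schwarz's lemma, $|\Xi(e^{-z})|\leqslant e^{-t}$ when $\operatorname{Re}z\geqslant3$.

Hence $\Xi(e^{-z})\exp(t(z/6)^{3/2})$ has modulus at most one on the boundary of $\{|z|\leqslant6,\ |\arg z|\leqslant\pi/3\}$, and therefore at $z=\tau$. The Hahn–Banach theorem gives the assertion. □

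Add to $\Omega$ a symbol $*$ for an erased constraint, and put $\mu^{(p)}=p\mu+(1-p)\delta_*$. For $0<q<1$, let $Qf(a)$ be the expectation of $f$ after each coordinate of $a$ is independently replaced by $*$ with probability $1-q$.

LEMMA 4.2. *Let $0<p\leqslant q$, and let $f$ be bounded and real. Then $\|\mathcal N_{q^{-1/20}}Qf\|_4\leqslant\|f\|_4$, where the left side refers to the product of the measures $\mu^{(p/q)}$ and the right side to the product of the measures $\mu^{(p)}$.*

*Proof.* Again one coordinate suffices. Put $\Delta(s,s_0)=s^4-s_0^4-4s_0^3(s-s_0)\geqslant0$. The function $\phi(s)=6s^2+4s^3+s^4$ satisfies $3-\sqrt3\leqslant s\phi'(s)/\phi(s)\leqslant3+\sqrt3$. Consequently

$$\Delta(s_0+t(s-s_0),s_0)\leqslant\begin{cases}t^{5/4}\Delta(s,s_0),&0\leqslant t\leqslant1,\\ t^5\Delta(s,s_0),&t\geqslant1.\end{cases}$$

Write $E,E'$ for expectation under $\mu^{(p)},\mu^{(p/q)}$, and put $s_0=f(*)$. Then $Qf=s_0+q(f-s_0)$ and $E'Qf=Ef=:\bar f$. Also $E\Delta(f,s_0)=qE'\Delta(f,s_0)$. Therefore

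$$\begin{aligned}E'(Qf)^4-\bar f^4&=E'\Delta(Qf,s_0)-\Delta(\bar f,s_0)\\&\leqslant q^{1/4}\big(E\Delta(f,s_0)-\Delta(\bar f,s_0)\big)=q^{1/4}(Ef^4-\bar f^4).\end{aligned}$$

The left side equals $E'\Delta(Qf,\bar f)$. Dilating $Qf$ about its mean by $q^{-1/20}$ multiplies this quantity by at most $q^{-1/4}$. □

THEOREM 4.1. *Let Assumption 4.1 hold. Let $P(a)$, $a\in\Omega^k$, and $U(d)$, $d\in\Sigma$, be measurable symmetric $R\times R$ matrices with $0\preceq P,U\preceq I$. Then*

$$\Lambda\langle P,U\rangle\geqslant-CR^3\exp(-cD^{2/5}).$$

*Proof.* By (4.2) and (4.3), we may assume that $D\leqslant k$ and that $D$ is large. Put

$$n=\lfloor k/\sqrt\theta\rfloor,\quad J=\lceil D^{2/5}\rceil,\quad q=\theta^{1/(3J)},\quad p_j=q^{-j}k/n\quad(0\leqslant j\leqslant J).$$

Then $p_J\leqslant1$. Define $\Lambda_j$ by (4.1) with $n$ coordinates and the measures $\mu^{(p_j)},\mu_d^{(p_j)}$. Since $\mu_d^{(p)}-\mu^{(p)}=p(\mu_d-\mu)$, the inequality of Assumption 4.1 holds for these measures. As $n/\kappa\leqslant\sqrt\theta$, both (4.2) and (4.3) hold for every $\Lambda_j$. Erasure carries the measures of level $j$ to those of level $j-1$, so

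$$\Lambda_j(Qf)=\Lambda_{j-1}(f).\tag{4.4}$$

Let $P_0$ be $P$ evaluated at the first $k$ unerased coordinates, and zero if there are fewer. The description of $\Lambda$ by powers of $s$ gives $\Lambda_0\langle P_0,U\rangle=\beta\Lambda\langle P,U\rangle$. Here $\beta\geqslant\frac12$ is the probability that a binomial variable with integer mean $k$ is at least $k$.

Define recursively

$$S_j=QP_{j-1},\qquad P_j=4(S_j-S_j^2).$$

The operator $Q$ is an average, and $4s(1-s)$ maps $[0,1]$ into itself. Thus $0\preceq S_j,P_j\preceq I$. Since $S_j=S_j^2+P_j/4$, equation (4.4) gives

$$\Lambda_0\langle P_0,U\rangle=\sum_{j=1}^J4^{1-j}\Lambda_j\langle S_j^2,U\rangle+4^{-J}\Lambda_J\langle P_J,U\rangle.\tag{4.5}$$

By Lemma 4.2, each entry of $S_j$ is $\mathcal N_{e^{-\tau}}f$ with $\|f\|_4\leqslant1$ and $\tau=\log(1/\theta)/(60J)$. Lemma 4.1 gives a symmetric matrix $\tilde S_j$ of degree at most $D/2$ whose entries are within $\varepsilon=C\exp(-cDJ^{-3/2})$ of those of $S_j$ in $L^4$.

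By (4.2), $\Lambda_j\langle\tilde S_j^2,U\rangle\geqslant0$. Each entry of $S_j^2-\tilde S_j^2$ has $L^2$ norm at most $CR\varepsilon$. So (4.3) gives $\Lambda_j\langle S_j^2,U\rangle\geqslant-CR^3\varepsilon$. It also shows that the last term of (4.5) is at least $-CR^24^{-J}$. The choice of $J$ completes the proof. □

The next theorem applies this bound to relaxations. Its factorization and rescaling steps are standard [7, 15].

THEOREM 4.2. *Let Assumption 4.1 hold. Let $Z$ be a measurable map from $\Sigma$ to a spectrahedron $\mathcal Z$ of order $R$. Let $w(d)$ and $\psi(a,d)$ be measurable with values in $[0,1]$, where $\psi(\cdot,d)=0$ $\mu_d$-almost everywhere. Let $\rho\geqslant1$ and let $\mathcal E\subseteq\Omega^k$ be measurable. Suppose that for $a\in\mathcal E$ there is an affine function $L_a\geqslant0$ on $\mathcal Z$, depending measurably on $a$, such that*

$$L_a(Z(d))=\rho\sum_{j=1}^k\psi(a_j,d)-w(d)\quad\text{for all }d\in\Sigma.$$

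*Then $E[1_{\mathcal E}|M_w|]\leqslant C\rho kR^4\exp(-cD^{2/5})$.*

*Proof.* Restrict to the smallest face of the semidefinite cone that contains $\mathcal Z$. Then Slater's condition holds, and duality gives $L_a(Z)=\langle P(a),Z\oplus1\rangle$ on $\mathcal Z$ with $P(a)\succeq0$. A semialgebraic selection makes $P$ measurable. Put $P=0$ outside $\mathcal E$, and $U(d)=Z(d)\oplus1$.

We may assume that $U$ is bounded. Otherwise, multiply $U,\psi,w$ by the indicator of $\|U(d)\|\leqslant n$, and let $n\to\infty$ in (4.6) below. This is permitted because $\Lambda$ is a finite signed measure.

Restrict to the span of the ranges of the $U(d)$. Choose a matrix of largest determinant in their closed convex hull, and transform it to $I$ by a congruence. Its optimality gives $\operatorname{tr}U(d)\leqslant R+1$. Moreover, $\operatorname{tr}P(a)\leqslant\sup_d\langle P(a),U(d)\rangle\leqslant\rho k$. Theorem 4.1 therefore yields

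$$\Lambda\langle P,U\rangle\geqslant-C\rho kR^4\exp(-cD^{2/5}).$$

Next consider $\Lambda(1_{\mathcal E}\psi(a_j,d))$. For $j\notin T$ and $|T|<D$, the terms $T$ and $T\cup\{j\}$ of (4.1) add up to an integral against $\mu_d(da_j)$, which vanishes. Only terms with $j\notin T$ and $|T|=D$ remain. Fixing $a_j$ and arguing as for (4.3) bounds their sum in absolute value by $C_0\theta^{D/2}$. Hence

$$E[1_{\mathcal E}M_w]=\Lambda(1_{\mathcal E}w)\leqslant C\rho kR^4\exp(-cD^{2/5}).\tag{4.6}$$

Finally, apply Theorem 4.1 with $R=1$, $U=w$, and $P$ the indicator of $M_w<0$. It bounds the expected negative part of $M_w$ by $C\exp(-cD^{2/5})$. Together with (4.6), this proves the theorem. □

## 5. Planted Descent Directions

From now on Assumption 2.1 holds with $\alpha<\delta$, and $N$ is large. In particular $k\leqslant N/2$.

We cannot plant a direction from $\mathcal K$ directly, because its nonzero mean would violate Assumption 4.1. We first condition on a positive descent direction $v\in\ker B$, which ignores complementarity. We then choose random complementary directions centred near the ray through $v$.

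LEMMA 5.1. *There are $0<\beta_0<1<\beta_1$ and $\gamma,\varepsilon>0$ such that whp, for every index set $I$ with $|I|\leqslant\varepsilon N$, the kernel of $B$ meets*

$$X_I=\{v\mid v_i=0\ (i\in I),\ \ \beta_0\leqslant v_i\leqslant\beta_1\ (i\notin I),\ \ g^Tv\leqslant-2\gamma N\}.$$

*Proof.* For $t>t_*$, the variable $X=(\zeta-tG)_+$ satisfies

$$EGX=-\tfrac12\Psi'(t)<0,\qquad EX^2=\Psi(t),\qquad E\zeta X=\Psi(t)-\tfrac t2\Psi'(t).$$

Since $t_*\Psi'(t_*)=0$, the ratio $(E\zeta X)^2/EX^2$ tends to $\delta$ as $t\downarrow t_*$. Fix $t$ near $t_*$, and clip $X$ to a sufficiently wide interval $[\beta_0,\beta_1]$. Then $EGX=-3\gamma<0$ and $E\zeta X>0$, and the ratio is some $\alpha'>\alpha$.

Let $v_i$ be the clipped value of $\zeta_i-tg_i$, and then set $v_i=0$ on $I$. The last operation changes $v$ by at most $\beta_1\sqrt{\varepsilon N}$ in norm. For small $\varepsilon$, the law of large numbers shows that the cone generated by $X_I$ has $s\geqslant(\alpha+\alpha')N/2$ in Lemma 2.1(ii), uniformly in $I$. So $\ker B$ misses $X_I$ with probability at most $4e^{-cN}$, where $c$ does not depend on $\varepsilon$. Decrease $\varepsilon$ and take a union bound. □

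Call a pair $(v,\nu)$ *admissible* if

$$\beta_0/2<v_i<2\beta_1,\qquad g^Tv\leqslant-\gamma N,\qquad \nu^Tv=0,\qquad\|\nu\|_1\geqslant c\sqrt N\|\nu\|>0,$$

with $c$ from Lemma 2.1(iii). All estimates below are uniform over admissible pairs.

LEMMA 5.2. *Let $\mathcal G$ be a Borel set of symmetric matrices. Put*

$$p(v,\nu)=\Pr\Big(\nu\nu^T+\sum_{j=1}^{k-1}a_ja_j^T\in\mathcal G\Big),$$

*where the $a_j$ are independent standard Gaussian vectors in $v^\perp$. Then*

$$\Pr(B^TB\in\mathcal G)\leqslant o(1)+C\sup_{(v,\nu)\text{ admissible}}p(v,\nu)^{1/2}.$$

*Proof.* On the box $(\beta_0/2,2\beta_1)^N$ define

$$\Phi(v)=\sum_i\Big(\frac1{v_i-\beta_0/2}+\frac1{2\beta_1-v_i}\Big),\qquad H=(\nabla^2\Phi(v))^{-1}\preceq CI.$$

Let $\zeta$ be an independent standard Gaussian vector. When $\ker B$ meets the box, let $v$ minimize $\Phi(v)+(\tau g+\zeta)^Tv$ on their intersection. Comparison with a point of $X_\emptyset\cap\ker B$ gives, whp,

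$$\Phi(v)+\tau g^Tv\leqslant CN-2\tau\gamma N,$$

with $C$ independent of $\tau$. Fix a large constant $\tau$. Then whp $g^Tv\leqslant-\gamma N$ and $\Phi(v)\leqslant CN$. The latter implies that at least $0.9N$ diagonal entries of $H$ exceed a positive constant.

The minimizer and its multiplier form the unique solution of

$$\nabla\Phi(v)+\tau g+\zeta-B^T\lambda=0,\qquad Bv=0.$$

The left sides are jointly Gaussian and nondegenerate at every $(v,\lambda)$. Their Jacobian has modulus $\det(BHB^T)/\det H$, which is positive whenever $B$ has full rank. The weighted Kac–Rice formula [2, Theorem 6.4] therefore gives, for nonnegative Borel $f$,

$$E[f(v,\lambda,B);\ v\text{ exists}]=\iint E\Big[f\cdot\varphi(B^T\lambda-\nabla\Phi(v)-\tau g)\frac{\det(BHB^T)}{\det H}\,\Big|\,Bv=0\Big]\frac{dv\,d\lambda}{(2\pi\|v\|^2)^{k/2}},$$

where $\varphi$ is the density of $\zeta$.

For fixed $(v,\lambda)$, rotate the rows of $B$ so that the first is $\nu=B^T\lambda/\|\lambda\|$, and call the remaining matrix $B'$. This does not change $B^TB$. We have $\det(BHB^T)=(\nu^TH\nu)W$, where

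$$W=\det(B'H'B'^T),\qquad H'=H-H\nu\nu^TH/(\nu^TH\nu).$$

Thus, given $(v,\lambda,\nu)$, the matrix $B'$ has density $W/EW$ with respect to independent standard Gaussian rows in $v^\perp$. By Lemma 2.1(iii), $(v,\nu)$ is admissible whp. By the Cauchy–Schwarz inequality, it remains to prove $EW^2\leqslant C(EW)^2$ for those independent rows, when $\Phi(v)\leqslant CN$.

By interlacing, the compression of $H'$ to $v^\perp$ has at least $0.9N-2$ eigenvalues above a positive constant. Since $k\leqslant N/2$, the singular values $s_j$ of $B'H'^{1/2}$ all exceed $c\sqrt N$ whp. So

$$\tilde W=\prod_j\max(s_j,c\sqrt N)^2$$

dominates $W$ and equals it whp. By the Hoffman–Wielandt inequality, $\log\tilde W$ is $C$-Lipschitz in $B'$ for the Frobenius norm. Writing $\bar w=\exp(E\log\tilde W)$, Gaussian concentration gives $EW^2\leqslant C\bar w^2$ and $EW\geqslant c\bar w$. □

LEMMA 5.3. *There is $\eta>0$ with the following property. For each admissible pair there is a distribution $\pi$ on unit vectors $d\in\mathcal K$, not parallel to $v$, such that $\nu^Td=0$ and $g^Td\leqslant-2\eta\sqrt N$. If $r$ is the cosine of the angle between the projections on $v^\perp$ of two independent samples, then*

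$$\chi=(1-r^2)^{-1/2}-1\quad\text{satisfies}\quad E\chi^t\leqslant C\frac{t!}{(0.6N)^t}\quad(0\leqslant t\leqslant cN).\tag{5.1}$$

*Proof.* Normalize $\|\nu\|=1$, and put $L=1000\beta_1^2$. Select coordinate $i$ with probability $v_i^2/L$. Make the two selections in a pair mutually exclusive, and make different pairs and single coordinates independent. If $i$ is selected, let $u_i$ be uniform on $(L/v_i)[\frac12,\frac32]$. Otherwise let $u_i=0$.

Then $u\in\mathcal K$ has bounded entries and mean $v$. The covariance of $e=u-v$ lies between $0.99\sigma^2I$ and $\sigma^2I$, where $\sigma^2=13L/12$.

In this proof a subscript $+$ means restriction to the coordinates with $\nu_i>0$. Let $V_0=\operatorname{span}(v_+,v-v_+)$. By Chebyshev's inequality, the following hold whp:

- $0.98\leqslant\|e\|^2/(\sigma^2N)\leqslant1.01$;
- $u$ has at least $c_1N$ nonzero entries, for a constant $c_1>0$;
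- $|\nu^Te|$, $|\nu_+^Te|$, $|g^Te|/\|g\|$ and the norm of the projection of $e$ on $V_0$ are at most $N^{1/5}$.

Condition on this event, which at most doubles any probability. Admissibility gives $\nu_+^Tv=\frac12\sum_i|\nu_i|v_i\geqslant c\sqrt N$. Hence

$$\tilde u=u+\beta u_+,\qquad\beta=-\nu^Te/\nu_+^Tu=O(N^{-3/10}),$$

belongs to $\mathcal K$ and satisfies $\nu^T\tilde u=0$ and $g^T\tilde u\leqslant-\gamma N/2$. Let $\pi$ be the law of $\tilde u/\|\tilde u\|$. It remains to prove (5.1).

Let $\Pi$ project on $v^\perp$, and let primes denote an independent copy. Restriction to the positive coordinates of $\nu$ preserves $V_0$. Thus the $V_0$-component of $\Pi\tilde u$ has norm $O(N^{1/5})$, and its other component is that of $e+\beta e_+$. It follows that $\|\Pi\tilde u\|^2\geqslant0.97\sigma^2N$ and

$$(\Pi\tilde u)^T\Pi\tilde u'=e^Te'+o(1)\,e^Te'_++O(N^{2/5}).$$

If $|r|>z\geqslant N^{-1/2}$, then one of $|e^Te'|$ and $|e^Te'_+|$ exceeds $0.95\sigma^2Nz$. For fixed $e'$, before conditioning on $e$, each inner product is a sum of independent bounded centred terms with variance at most $1.01\sigma^4N$. Bernstein's inequality gives a constant $z_0>0$ such that

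$$\Pr(|r|>z)\leqslant8e^{-0.4Nz^2}\qquad(0\leqslant z\leqslant z_0).\tag{5.2}$$

Take $z_0$ so small that $\chi\leqslant0.55r^2$ for $|r|\leqslant z_0$. With $\kappa=0.6N$, (5.2) yields

$$E[\chi^t;\,|r|\leqslant z_0]\leqslant\frac{t!}{\kappa^t}E[e^{0.33Nr^2};\,|r|\leqslant z_0]\leqslant C\frac{t!}{\kappa^t}.$$

For larger $|r|$, fix $\tilde u'$ and put $V_1=V_0+\operatorname{span}(\tilde u'_+,\tilde u'-\tilde u'_+)$. This space has dimension at most four, and it is invariant under the diagonal scaling that takes $u$ to $\tilde u$. Therefore

$$\sqrt{1-r^2}\geqslant c\operatorname{dist}(u,V_1)/\sqrt N.$$

Given a support of size $s\geqslant c_1N$, the unconditioned vector $u$ has density at most one on a subset of a ball of radius $C\sqrt N$ in $R^s$. The part of that ball within $z\sqrt N$ of a four-dimensional subspace has volume at most $(Cz)^{s-4}$. Hence

$$\Pr\big(\sqrt{1-r^2}\leqslant z\big)\leqslant(Cz)^{c_1N/2},$$

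and $E(1-r^2)^{-t}\leqslant2C^{2t}$ for $t\leqslant c_1N/8$. The Cauchy–Schwarz inequality and (5.2) now give

$$E[\chi^t;\,|r|>z_0]\leqslant4C^te^{-0.2z_0^2N}.$$

Since $t!\geqslant(t/\mathrm e)^t$, this is at most $4\,t!/\kappa^t$ when $t/N$ is below a small constant. □

## 6. Proof of the Main Theorem

*Proof of Theorem 3.2(b).* Suppose that the event in Lemma 5.1 holds. Given $\lambda$, let $I$ index the negative entries of $g-B^T\lambda$. If $|I|\leqslant\varepsilon N$, a vector $v\in X_I\cap\ker B$ would satisfy

$$0>g^Tv=(g-B^T\lambda)^Tv\geqslant0.$$

Thus $|I|>\varepsilon N$. A piece for which $\lambda$ is valid must set all coordinates of $I$ to zero. At most a fraction $2^{-|I|}$ of the pieces do so. □

*Proof of Theorem 3.2(a).* Take $\eta$ from Lemma 5.3. Let $\mathcal S$ have order $R\leqslant\exp(c_0N^{2/5})$, where $c_0$ will be small, and put $\rho=N\exp(c_0N^{2/5})$. Let $\mathcal G$ be the semialgebraic set of symmetric matrices $W$ such that

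$$g^Tu+\eta\sqrt N+\rho\langle W,Y\rangle\geqslant0\quad\text{on }\mathcal S.\tag{6.1}$$

If $B^TB\notin\mathcal G$, a point violating (6.1) is the required descent point, because $\|u\|\leqslant1$ and $\|g\|\leqslant N$. By Lemma 5.2, it suffices to show that $p(v,\nu)\to0$ uniformly.

Fix an admissible pair and take $\pi$ from Lemma 5.3. We apply Section 4 to $k-1$ constraints. Let $\mu$ be the standard Gaussian measure on $\Omega=v^\perp$, and let $\mu_d$ be the standard Gaussian measure on $\{v,d\}^\perp$. Put $\kappa=0.6N$ and $\theta=5/6$. Choose $D$ proportional to $N$, so that (5.1) holds for $t\leqslant D+1$.

We first verify Assumption 4.1. Let $h_j$ be the normalized Hermite polynomials, and let $\hat d$ be the normalized projection of $d$ on $v^\perp$. Tested against polynomials, $\mu_d-\mu$ has the expansion $\sum_{j\geqslant1}h_j(0)h_j(a^T\hat d)$. We have

$$E\,h_j(a^T\hat d)h_j(a^T\hat d')=r^j,\qquad\sum_{j\geqslant1}h_j(0)^2r^j=\chi,$$

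and only even $j$ contribute. Hence the squared Hermite coefficients of the signed measure $E_d\,w(d)(\mu_d-\mu)^{\otimes t}$ have sum

$$E[w(d)w(d')\chi^t]\leqslant E\chi^t.$$

Signed measures with finite exponential moments are determined by their moments. So this measure has a density of squared $L^2$ norm at most $E\chi^t$, and (5.1) gives Assumption 4.1.

Next put

$$w(d)=-\frac{g^Td+\eta\sqrt N}{\|g\|}\in[c,1],\qquad\psi(a,d)=\min\Big\{1,\frac{(a^Td)^2}{4N}\Big\}.$$

Let $\mathcal E$ be the event that $W=\nu\nu^T+\sum_ja_ja_j^T\in\mathcal G$ and that all $\|a_j\|^2\leqslant4N$. Then $p(v,\nu)\leqslant\Pr(\mathcal E)+o(1)$.

Choose semialgebraically a preimage $Z(d)$ of $(d,dd^T)$ in the spectrahedron that defines $\mathcal S$. Since $\nu^Td=0$, on $\mathcal E$ the left side of (6.1), divided by $\|g\|$, takes at $Z(d)$ the value

$$\frac{4N\rho}{\|g\|}\sum_j\psi(a_j,d)-w(d).$$

For sufficiently small $c_0$, Theorem 4.2 gives

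$$E[1_{\mathcal E}|M_w|]\to0.\tag{6.2}$$

Finally we show that $M_w$ is seldom near zero. Write $M_w=\sum_{|T|\leqslant D}M_T$, where $M_T$ is the density just found, in the variables indexed by $T$. Let $\tilde M_T$ be its part of Hermite degree exactly two in each of those variables.

We have $h_2(0)^2=\frac12$ and $r^2/2\geqslant\chi(1-3\chi/2)$. Thus, for $|T|=t$,

$$\|M_T-\tilde M_T\|_2^2\leqslant E[\chi^t-(r^2/2)^t]\leqslant\tfrac{3t}2E\chi^{t+1}.$$

Put $f_t=\sum_{|T|=t}\tilde M_T$ and $f=\sum_tf_t$. Orthogonality and (5.1) give

$$\|f_t\|_2^2\leqslant C\theta^t,\qquad\|M_w-f\|_2^2\leqslant\frac CN\sum_tt(t+1)\theta^t=O(1/N).$$

Each $f_t$ is a polynomial of degree at most $2t$, and $Ef=Ew\geqslant c$. For every $s>0$,

$$\Pr(\mathcal E)\leqslant\Pr(|f|\leqslant s)+s^{-1}\big(E[1_{\mathcal E}|M_w|]+\|M_w-f\|_2\big).$$

Let $N\to\infty$ and use (6.2). Then let $s\to0$ and use the lemma in the Appendix. We obtain $\Pr(\mathcal E)\to0$, uniformly over admissible pairs. □

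## 7. A Further Application

Section 4 also applies to random constraint satisfaction. The following bound may be compared with the quasi-polynomial worst-case bound of [15].

COROLLARY 7.1. *Fix $\Gamma>0$. Draw $k=\lceil\Gamma n\rceil$ equations $d_id_jd_l=s$ for $d\in\{\pm1\}^n$, with independent uniform indices and signs. There is $c=c(\Gamma)>0$ with the following property. Let $\mathcal S$ be an affine image of a spectrahedron of order at most $\exp(cn^{2/5})$, chosen independently of the equations and containing every $d\otimes d\otimes d$. Then whp some $Y\in\mathcal S$ satisfies*

$$\sum_{\text{equations}}\tfrac12(1-sY_{ijl})<1.$$

By contrast, for large $\Gamma$, whp every sign vector violates almost half of the equations.

*Proof.* Let $\pi$ be uniform, let $\mu_d$ have density $1+sd_id_jd_l$, and put $\psi=(1-sd_id_jd_l)/2$. The signed measure in Assumption 4.1 has a density of squared norm at most

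$$E|d^Td'/n|^{3t}\leqslant(3t/n)^{3t/2},$$

by Khintchine's inequality. So the assumption holds with $\kappa=2k$ and $D=\lfloor c'n\rfloor$ for small $c'$. For $w=1$,

$$\|M_w-1\|_2^2\leqslant\sum_{t=1}^D(\mathrm ek/t)^t(3t/n)^{3t/2}\to0.$$

Apply Theorem 4.2 with $\rho=1$ to the event that no such $Y$ exists. □

## 8. Conclusions

Under Assumption 2.1, the linear program for strong stationarity has the best threshold among all relaxations of order $\exp(cN^{2/5})$ in Definition 2.1, solved to tolerance $\exp(-cN^{2/5})$. With proportionally many biactive pairs, there is an interval just below this threshold in which the planted point is a strict local minimizer. None of those relaxations can confirm it there, and a proof by multipliers needs exponentially many of them.

The results have limits. They do not cover relaxations designed after $B$ is seen, exact feasibility with zero tolerance, or arbitrary algorithms. We also do not know whether the exponent $2/5$ can be raised to 1, which would match the cost of enumerating all pieces.

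## 9. Appendix

LEMMA. *Fix $c,C>0$ and $0<\theta<1$. Consider all finite sums $f=\sum_tf_t$ on standard Gaussian spaces of any dimension, where $f_t$ is a polynomial of degree at most $2t$, $\|f_t\|_2^2\leqslant C\theta^t$ and $Ef\geqslant c$. Then $p(s)=\sup_f\Pr(|f|\leqslant s)$ tends to zero as $s\downarrow0$.*

*Proof.* Put $p=\lim_{s\downarrow0}p(s)$. The inequality $c\leqslant s+\|f\|_2\Pr(|f|>s)^{1/2}$ shows that $p<1$.

For independent standard Gaussian vectors $\zeta,\zeta'$, consider

$$u(\vartheta)=f(\zeta\cos\vartheta+\zeta'\sin\vartheta)=\sum_tu_t(\vartheta).$$

Each $u_t$ is a trigonometric polynomial of degree at most $2t$. Fix $\varepsilon>0$. By Markov's inequality, with probability at least $1-\varepsilon$,

$$\sum_t\theta^{-t/4}\|u_t\|_{L^2(d\vartheta)}\leqslant C'/\varepsilon.$$

The functions satisfying this bound are uniformly bounded and analytic in a fixed strip around the real axis.

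Fix $s'>0$. For sufficiently small $s$, every such function with $\max_\vartheta|u(\vartheta)|>s'$ has $|u|\leqslant s$ on at most a fraction $\varepsilon$ of the circle. Otherwise Montel's theorem would give a nonzero analytic limit vanishing on a set of positive measure.

Every $u(\vartheta)$ has the law of $f$, and $u(0)$ and $u(\pi/2)$ are independent. Averaging over $\vartheta$ gives $p\leqslant2\varepsilon+p(s')^2$. Letting $\varepsilon,s'\to0$, we obtain $p\leqslant p^2$. Hence $p=0$. □

## References

1. Amelunxen, D., Lotz, M., McCoy, M.B. and Tropp, J.A. (2014), Living on the edge: phase transitions in convex programs with random data, *Information and Inference* 3: 224–294.
2. Azaïs, J.-M. and Wschebor, M. (2009), *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, NJ.
3. Bai, L., Mitchell, J.E. and Pang, J.S. (2016), On conic QPCCs, conic QCQPs and completely positive programs, *Mathematical Programming* 159: 109–136.
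4. Bandeira, A.S., Kunisky, D. and Wein, A.S. (2020), Computational hardness of certifying bounds on constrained PCA problems, in *Proceedings of ITCS 2020*.
5. Barak, B., Hopkins, S.B., Kelner, J., Kothari, P.K., Moitra, A. and Potechin, A. (2019), A nearly tight sum-of-squares lower bound for the planted clique problem, *SIAM Journal on Computing* 48: 687–735.
6. Brennan, M., Bresler, G., Hopkins, S.B., Li, J. and Schramm, T. (2021), Statistical query algorithms and low-degree tests are almost equivalent, in *Proceedings of COLT 2021*.
7. Briët, J., Dadush, D. and Pokutta, S. (2015), On the existence of 0/1 polytopes with high semidefinite extension complexity, *Mathematical Programming* 153: 179–199.
8. Brown-Cohen, J. and Raghavendra, P. (2020), Extended formulation lower bounds for refuting random CSPs, in *Proceedings of SODA 2020*.
9. Ghosh, M., Jeronimo, F.G., Jones, C., Potechin, A. and Rajendran, G. (2020), Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes, in *Proceedings of FOCS 2020*.
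10. Gordon, Y. (1988), On Milman's inequality and random subspaces which escape through a mesh in $R^n$, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, Springer, Berlin, pp. 84–106.
11. Hopkins, S.B., Kothari, P.K., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017), The power of sum-of-squares for detecting hidden structures, in *Proceedings of FOCS 2017*.
12. Hu, Z., Liu, X., Zeng, S. and Zhang, J. (2026), Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints, arXiv:2609.29888.
13. Kashin, B.S. (1977), Diameters of some finite-dimensional sets and classes of smooth functions, *Mathematics of the USSR-Izvestiya* 11: 317–333.
14. Kothari, P.K., Meka, R. and Raghavendra, P. (2017), Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in *Proceedings of STOC 2017*.
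15. Lee, J.R., Raghavendra, P. and Steurer, D. (2015), Lower bounds on the size of semidefinite programming relaxations, in *Proceedings of STOC 2015*.
16. Liskevich, V.A. and Perelmuter, M.A. (1995), Analyticity of submarkovian semigroups, *Proceedings of the American Mathematical Society* 123: 1097–1104.
17. Luo, Z.Q., Pang, J.S. and Ralph, D. (1996), *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, UK.
18. Mendel, M. and Naor, A. (2014), Nonlinear spectral calculus and super-expanders, *Publications Mathématiques de l'IHÉS* 119: 1–95.
19. Nurkanović, A. and Leyffer, S. (2025), A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835.
20. Scheel, H. and Scholtes, S. (2000), Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Mathematics of Operations Research* 25: 1–22.
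21. Vicente, L.N., Savard, G. and Júdice, J. (1994), Descent approaches for quadratic bilevel programming, *Journal of Optimization Theory and Applications* 81: 379–399.
22. Wang, K. and Biegler, L.T. (2026), Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints, arXiv:2603.23389.
23. Zhang, J. and Liu, G. (2001), A new extreme point algorithm and its application in PSQP algorithms for solving mathematical programs with linear complementarity constraints, *Journal of Global Optimization* 19: 345–361.
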